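# On the Validity of Predicting the Generalization of SGD with SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of generalization often replace SGD by an Itô SDE with the same drift and noise covariance. Li, Malladi and Arora (2021) gave experimental evidence that this preserves test performance, using Gaussian noisy gradient descent (NGD) and their simulator SVAG. We determine how far that finding extends to a theorem for convex, Lipschitz, $\beta$-smooth losses, with $n$ examples, learning rate $\eta$, and at most one epoch of training.

(a) At time $T$, the worst-case excess risk of the SDE and of NGD is $\Theta\big(1/T+\sqrt{(\eta-2/\beta)_+T}\big)$, while that of SGD is $\Theta(1/T)$. With the standard tuning, SGD has risk $O(n^{-1/2})$ on every problem. Its SDE can have constant risk as soon as $\eta\beta$ exceeds $2$ by a constant.

(b) The hard problems have dimension $O(n)$, which is optimal, and full-batch gradient descent generalizes on them. The Gaussian noise is what causes the overfitting.

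(c) With the same tuning, SVAG generalizes on every problem until its parameter $l$ reaches order $\log n$, and then it can overfit too.

## 1 Introduction

A common account of why SGD generalizes attributes the effect to the covariance of its gradient noise. If this account is right, any process with the same drift and covariance should generalize about as well, and one may study the most convenient such process, an Itô SDE.

Li, Malladi and Arora (2021), henceforth LMA, examined this at finite learning rate (LR). They introduced Stochastic Variance Amplified Gradient (SVAG), which equals SGD at $l=1$. They proved that it approaches the SDE with weak error $C/l$, where $C$ depends on the problem. In most of their experiments, test accuracy changed little as $l$ grew. It also changed little when the noise of SGD was replaced by Gaussian noise. They took this as evidence that generalization depends neither on discreteness nor on the higher moments of the noise.

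A natural way to strengthen these results is to prove that the SDE inherits the generalization guarantees of SGD. The first case to try is stochastic convex optimization, where SGD has an optimal, dimension-free guarantee. Our contributions are as follows.

1. **The worst-case risk of the SDE and of NGD, up to absolute constants** (Corollary 5.2). They inherit the guarantee of SGD when $\eta\beta\le2$, and they lose it when $\eta\beta$ is any larger constant.
2. **An example in optimal dimension** (Theorem 5.1). SGD, gradient descent (GD) and gradient flow all generalize on it, and the SDE overfits.
3. **A threshold for SVAG** (Theorems 4.2 and 5.1). SVAG cannot overfit until it has drawn almost every training example. Agreement between its test losses at small $l$ therefore does not certify the test loss of the SDE.

For $n$ steps at LR $n^{-1/2}$, the worst-case excess risks are:

| Process | $\eta\beta\le2$ | $\eta\beta\ge b$, for fixed $b>2$ |
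|---|---|---|
| SGD | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| SVAG, $l\le\frac1{12}\log n$ | $\Theta(n^{-1/2})$ | $O(n^{-1/4})$ |
| SVAG, even $l\in[C_b\log n,\,n^2]$ | $\Theta(n^{-1/2})$ | $\Theta(1)$ |
| NGD and SDE | $\Theta(n^{-1/2})$ | $\Theta(1)$ |

## 2 Preliminaries and Overview

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$, and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$.

**Definition 2.1 (Problem class).** A problem consists of a distribution of examples $z$, a loss $\ell(x;z)$ on $\mathbb R^d$, and an initial point $x_0$. It belongs to $\mathcal P_\beta$ if:

- every $\ell(\cdot;z)$ is convex, $1$-Lipschitz and $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz;
- the population loss $F=\mathbb E_z\ell(\cdot;z)$ has a minimizer $x^*$ with $|x^*-x_0|\le1$.

Given i.i.d. examples $z_1,\dots,z_n$, let $\mathcal L_i=\ell(\cdot;z_i)$ and $\mathcal L=\operatorname{avg}_i\mathcal L_i$. Training lasts for time $T=\eta K$, which corresponds to $K$ steps of SGD. Throughout the paper we assume

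$$n\ge2,\qquad \beta\ge1,\qquad K\le n,\qquad 1/K\le\eta\le1/\sqrt K.$$

The upper end of the LR range is the standard tuning. These conditions imply that $\eta\ge1/n$, that $T\ge1$, and that $\eta$, $T/n$ and $n^{-1/2}$ are all at most $1/T$.

**The processes.** The discrete processes have the form

$$x_{t+h}=x_t-h\sum_i\omega_{t,i}\nabla\mathcal L_i(x_t),\tag{1}$$

with i.i.d. weight vectors $\omega_t$ that are independent of the data. The iterate is held constant between multiples of $h$. Let $I,I'$ be independent and uniform on $[n]$.

- **SVAG** with parameter $l$ has $h=\eta/l$ and $\omega=\frac{1+\sqrt{2l-1}}2e_I+\frac{1-\sqrt{2l-1}}2e_{I'}$.
- **SGD**, sampled with replacement, is the case $l=1$.
- **NGD** has $h=\eta$, and $\omega$ is Gaussian with the mean and covariance of $e_I$.

In each case $\sum_i\omega_i=1$, $\mathbb E\omega_i=1/n$ and $\operatorname{Cov}\omega=(\eta/h)\operatorname{Cov}e_I$. The **SDE** is

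$$dx_t=-\nabla\mathcal L(x_t)\,dt+\sqrt{\eta/n}\,\sum_i\big(\nabla\mathcal L_i-\nabla\mathcal L\big)(x_t)\,dW^i_t.\tag{2}$$

Its coefficients are Lipschitz. It has the same generator, and hence the same law, as the usual form with diffusion coefficient $(\eta\Sigma)^{1/2}$, where $\Sigma$ is the gradient covariance.

**Definition 2.2 (Risk).** The risk of a process on a problem is $\mathbb EF(\bar x)-F(x^*)$, where $\bar x=\frac1T\int_0^Tx_t\,dt$. Its supremum over $\mathcal P_\beta$, in all dimensions, is denoted $\mathrm{Risk}_\beta$.

All our bounds also hold with $\bar x$ replaced by the iterate at a uniformly random time. The upper bounds have the same proofs, and the lower bounds transfer by convexity. The separations are therefore visible in the one-time marginals that LMA compare.

**Why the SDE can overfit.** SGD knows nothing about the examples it has not drawn, and these act as a validation set. Gradient flow uses every example at once, but it never expands distances. The SDE uses every example at once, and its noise can expand distances when $\eta\beta>2$. It has neither protection.

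## 3 Related Work

**SDE approximations.** Li, Tai and E (2019) proved weak approximation theorems as $\eta\to0$, and LMA proved one as $l\to\infty$. Both fix the problem before taking the limit, so neither conflicts with our bounds. Wu et al. (2020) wrote SGD in the form (1) and found empirically that Gaussian weights generalize comparably. Ignashin et al. (2026) study a finite-step mismatch between SGD and Langevin models. Our separation also holds for NGD, whose steps match the first two moments of SGD exactly.

**Generalization upper bounds.** Theorem 4.1 adapts the stability method of Bousquet and Elisseeff (2002). It interpolates between the arguments of Hardt, Recht and Singer (2016) for $\eta\beta\le2$ and of Bassily et al. (2020) for nonsmooth losses. Koren et al. (2022) gave the $O(n^{-1/2})$ rate for with-replacement SGD, with weighted averaging, by exploiting undrawn examples. Theorem 4.2 extends their idea to SVAG. Our main new result is the lower bound.

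**Overfitting in convex problems.** Bad empirical minimizers were constructed by Shalev-Shwartz et al. (2010), and in linear dimension by Feldman (2016). Amir, Koren and Livni (2021) showed that GD can have risk $\Omega(\eta\sqrt K)$. Schliserman, Sherman and Koren (2024) and Livni (2024) reduced the dimension, and Burla and Livni (2026) treated long horizons. Closest to our work, Vansover-Hager, Koren and Livni (2025) proved an $\Omega(\eta\sqrt K)$ bound for with-replacement SGD after order $n\log n$ steps.

We take two ideas from this literature: Feldman's packing, and storing the sample in the iterate. The $\eta\sqrt K$ bounds above rely on discrete steps across kinks of the loss, a mechanism that a continuous path on a smooth loss lacks. Zhang, Teng and Zhang (2023) give lower bounds for smooth losses that match the stable-regime upper bounds. We know of no earlier result that separates SGD from its own SDE in worst-case convex risk, or that identifies the dependence on $\eta-2/\beta$.

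**Instability from noise.** Wu, Ma and E (2018) observed that variation among per-example Hessians can destabilize a minimum. We analyze such an instability through the logarithm of the norm, a classical technique (Khasminskii, 2012).

## 4 Guarantees for the SDE and SVAG

**Theorem 4.1.** For the SDE, for NGD, and for SVAG with any $l$,
$$\frac1{16T}\le\mathrm{Risk}_\beta\le\frac7T+2\sqrt{(\eta-2/\beta)_+T}.$$

SVAG has a second guarantee, in which smoothness plays no role.

**Theorem 4.2.** For SVAG with parameter $l$ and for every $\beta$,
$$\mathrm{Risk}_\beta\le \frac{7\cdot16^{\,lK/n}}T.$$
In particular, $\mathrm{Risk}_\beta=\Theta(1/T)$ for SGD.

Both theorems are proved in Appendix A.

## 5 Understanding the Failure of the SDE to Generalize

### 5.1 The Lower Bound

**Theorem 5.1.** There is an absolute constant $c>0$, and for every $b\in(2,3]$ a constant $C_b$, such that the following holds. Suppose $\eta\beta\ge b$ and $K\ge C_b\log n$. Take any one of these processes:

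1. the SDE;
2. NGD;
3. SVAG with $l$ even and $C_b(n/K)\log n\le l\le n^2$.

Then some problem in $\mathcal P_\beta$ of dimension at most $C_bn$ gives it risk at least $c\sqrt{(b-2)\eta T}$.

When $\eta\beta>2$, the choice $b=\min\{\eta\beta,3\}$ satisfies $(b-2)\eta\ge\eta-2/\beta$. Combining with Theorem 4.1 gives the rate.

**Corollary 5.2.** Suppose that $\eta\beta\le2$, or that $K\ge C_b\log n$ for $b=\min\{\eta\beta,3\}$. For the SDE and for NGD, with absolute implied constants,
$$\mathrm{Risk}_\beta=\Theta\Big(\frac1T+\sqrt{(\eta-2/\beta)_+T}\Big).$$

These results also limit SVAG as a simulator. Take $\eta=K^{-1/2}$ and the hard problem for the SDE. The SDE has constant risk there, while Theorem 4.2 gives SVAG risk $O(K^{-1/4})$ for all $l\le\frac n{12K}\log K$. When $K$ is of order $\log n$, the value of $l$ needed to see the test loss of the SDE is nearly linear in the dimension.

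### 5.2 The Construction

Below, $C$ denotes an absolute constant that may change from line to line. Since $n\ge K\ge C_b\log n$, we may assume that $n$ and $K/\log n$ are as large as we like in terms of $b$. For a large absolute constant $C_0$, set

$$\delta=\frac{b-2}8,\qquad a=2+4\delta,\qquad r=\Big\lceil\frac{C_0}\delta\Big\rceil,$$
$$\rho=\frac{\eta\sqrt r}{20},\qquad\kappa=\sqrt{\frac r{\delta K}},\qquad R=\frac{\sqrt{\delta\eta T}}{320}.$$

Then $a\le5/2$, $\kappa\le1$, $\kappa R=\rho/16$ and $1/R\le\delta/\eta$.

**A code for the training set.** Let $m=2n$ and $D=12m$. Choose sign vectors $\sigma_B\in\{\pm1\}^D$, one for each $B\subseteq[m]$, with pairwise inner products at most $D/2$. Random vectors work by Hoeffding's inequality, since $4^me^{-D/8}<1$. Put

$$u_B=\frac{(\mathbf 1+\sigma_B,\ \mathbf 1-\sigma_B)}{2\sqrt D}\in\mathbb R^{2D},\qquad\mathcal C_j=\operatorname{cone}\{u_B:j\in B\}.$$

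The $u_B$ are unit vectors with nonnegative entries and pairwise inner products at most $3/4$. The vector $u_B-\frac3{4\sqrt D}\mathbf 1$ has norm less than $1$. Its inner product with $u_B$ is $1/4$, and with every other codeword it is at most $0$. Hence, for $s\ge0$,

$$\operatorname{dist}(su_B,\mathcal C_j)=0\ \text{ if }j\in B,\qquad\operatorname{dist}(su_B,\mathcal C_j)\ge s/4\ \text{ if }j\notin B.\tag{3}$$

**Data and parameters.** An example is a pair $z=(j,P)$. The label $j$ is uniform on $[m]$. Independently, $P$ is a uniformly random orthogonal projection of rank $r$ on $\mathbb R^{r^2}$. The parameter is

$$x=(p,Y,v,w)\in\mathbb R^{2D}\times\mathbb R^{2D\times r^2}\times\mathbb R^m\times\mathbb R,\qquad x_0=(0,0,0,\tfrac12).$$

The dimension is $O(n/\delta^2)$.

**The loss.** Let $H_\lambda(t)=\int_0^t\min\{\lambda s,\frac14\}\,ds$. Let $\mathcal K$ be the convex cone of pairs $(p,Y)$ in which each row of $Y$ has norm at most $\kappa$ times the corresponding entry of $p$. Define

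$$\ell(x;z)=\underbrace{H_{a/\eta}(|YP|)}_{\text{amplifier}}+\underbrace{H_{\delta/(r\eta)}\big(\operatorname{dist}((p,Y),\mathcal K)\big)}_{\text{converter}}+\underbrace{H_{1/R}\big(\operatorname{dist}(p,\mathcal C_j)\big)}_{\text{penalty}}+\underbrace{\ell_0(x;j)}_{\text{reader}}.\tag{4}$$

The reader is polynomially small. Its scales, which we have not optimized, are

$$\mu=n^{-9},\qquad t_0=\eta n^{-6},\qquad\tau=\eta n^{-12},\qquad\varepsilon=n^{-60}.$$

Let $\phi(t)=\int_0^{|t|}\min\{s,1\}\,ds$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Write $\chi_q=\chi(2v_q/(\mu t_0))$ for $q\in[m]$, and set

$$\xi(v)=\sum_{B\subseteq[m]}u_B\prod_{q\in B}(1-\chi_q)\prod_{q\notin B}\chi_q,$$
$$\Gamma(x)=\chi\Big(\frac{w-w_1}{\mu\tau}\Big)\,\chi(4|Y|)\,\langle\xi(v),Ye_1\rangle,$$
$$\ell_0(x;j)=\mu\Big[v_j+\sum_q\phi(v_q)+\phi(|Y|)+\phi(w)\Big]-\varepsilon\Gamma(x).$$

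The block $v$ records the labels, and $\xi$ decodes the record:

$$\xi(v)=u_B\quad\text{if }|v_q|\ge\mu t_0\text{ for }q\in B\text{ and }v_q=0\text{ for }q\notin B.\tag{5}$$

The coordinate $w$ is a clock. The term $\Gamma$ acts only in the *window* $|w-w_1|\le2\mu\tau$. The center $w_1$ is the only part of the problem that depends on the process:

- For the SDE, $w_1=\frac12e^{-\mu t_0}-2\mu\tau$.
- For the discrete processes, $w_1=\frac12(1-h\mu)^N$, with $N=1$ for NGD and $N=\lceil2n\log n\rceil$ for SVAG.

In all cases $0.4<w_1<0.5$.

### 5.3 Proof Overview

Let $A=\{j_1,\dots,j_n\}$ be the set of training labels. The reader plants a tiny multiple of $u_A$ in $Y$. The noise of the amplifier then grows $Y$ to size about $\rho$ and keeps it there. Meanwhile the converter pushes $p$ steadily along $u_A$. By (3), this motion incurs no penalty on the training set and a large penalty on new examples.

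We state four lemmas here and prove them in Appendix B.

**Lemma 5.3 (Admissibility).** The problem belongs to $\mathcal P_\beta$. If $p=su_A$ with $s\ge0$, then $F(x)-F(x^*)\ge\frac12H_{1/R}(s/4)$.

Call a state *aligned* if $(p,Y)=(su_A,\,u_Ay^\top)$ for some $s\ge0$ and $y\in\mathbb R^{r^2}$. Call it *late* if $0<w<w_1-2\mu\tau$. Call the sample *regular* if $|A|\ge2$ and

$$\operatorname{avg}_i\big(r|P_i\theta|^2-1\big)^2\le3/r\quad\text{for every unit vector }\theta.\tag{6}$$

**Lemma 5.4 (Reading).** The sample is regular with probability at least $1-1/n$. There is a deterministic time $t_1\le T/16$, a multiple of $h$ in the discrete cases, with the following property. For each regular sample, with probability at least $1/2$, the path is aligned on $[0,t_1]$ and the state at $t_1$ is late with $|y|\ge n^{-73}$.

**Lemma 5.5 (Conversion).** A process in an aligned, late state remains aligned and late. Its coordinate $s$ is nondecreasing, and it moves with speed at least $R/T$ whenever $|y|>\rho/2$ and $s\le R$.

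**Lemma 5.6 (Amplification).** Fix a regular sample and an aligned, late state at time $t_1$ with $|y|\ge n^{-73}$. Let $T_{\rm small}$ be the time spent in $\{|y|\le\rho/2\}$ during $[t_1,T]$. Then $\mathbb ET_{\rm small}\le T/16$.

*Proof of Theorem 5.1.* Condition on a regular sample and on the event of Lemma 5.4. Together they have probability at least $1/4$. Put $h=0$ for the SDE, so that $h\le T/16$ in all cases.

For $t\in[T/2,T]$, Lemma 5.5 shows that either $s_t>R$ or $s_t\ge\frac RT(t-h-t_1-T_{\rm small})$. In both cases,
$$s_t\ge\frac RT\Big(\frac{3T}8-T_{\rm small}\Big).$$
By the Markov property and Lemma 5.6, $\mathbb Es_t\ge R/4$. The averaged iterate therefore has $\bar p=\bar su_A$ with $\bar s\ge0$ and $\mathbb E\bar s\ge R/8$.

By Lemma 5.3 and Jensen's inequality, the conditional risk is at least $\frac12H_{1/R}(R/32)=2^{-12}R$. The excess loss is always nonnegative, so the unconditional risk is at least $2^{-14}R$. ∎

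**Remark 5.7 (The noise is responsible).** On a regular sample the training loss $\mathcal L$ is $(1/\eta)$-smooth. Full-batch GD is thus well inside its stable range. Both GD and gradient flow have risk $O(1/T)$ on these problems.

**Remark 5.8 (Dimension and horizon).** Every process in Section 2 has risk at most
$$\frac1T+C\min\Big\{(d/n)^{1/4},\ n^{-1/2}e^{(1+\eta^2\beta^2)K/2}\Big\}.$$
So constant risk at large $T$ requires $d=\Omega(n)$. For bounded $\eta\beta$ it also requires $K=\Omega(\log n)$. Theorem 5.1 attains both.

The two remarks are proved in Appendix C.

## 6 Conclusion

On convex problems, the SDE inherits the generalization guarantee of SGD up to $\eta\beta=2$. Past that point its worst-case risk gains the term $\sqrt{(\eta-2/\beta)T}$, and so does that of NGD. The first two moments of the update therefore do not determine how well a method generalizes, and SVAG at small $l$ can miss the difference entirely.

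These are worst-case statements about at most one epoch, and they do not dispute the experiments of LMA. They show that an explanation of those experiments must use more than the matching of moments.

## A Omitted Proofs in Section 4

### A.1 Two Basic Estimates

Suppose $\Delta_t$ evolves by (1) or (2), with the gradients replaced by bounded adapted vectors $g_i$. Then at every time $t$, or every multiple of $h$ in the discrete cases,

$$\mathbb E|\Delta_t|^2\le\mathbb E|\Delta_0|^2+\int_0^t\mathbb E\operatorname{avg}_i\big(-2\langle\Delta_s,g_i\rangle+\eta|g_i|^2\big)\,ds.\tag{7}$$

For the SDE this follows from Itô's formula. For (1), write $\bar g=\operatorname{avg}_ig_i$. One step has second moment $h^2|\bar g|^2+h\eta(\operatorname{avg}_i|g_i|^2-|\bar g|^2)$, and (7) follows because $h\le\eta$.

Take $\Delta_t=x_t-x^*$. Convexity gives

$$\mathbb E[\mathcal L(\bar x)-\mathcal L(x^*)]\le\frac1{2T}+\frac\eta2\le\frac1T.\tag{8}$$

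Convexity also gives $\langle\Delta,\nabla\mathcal L(x)\rangle\ge\langle\Delta,\nabla\mathcal L(x^*)\rangle$. Since $\nabla F(x^*)=0$, we have $\|\nabla\mathcal L(x^*)\|_2\le n^{-1/2}$. So $M=\sup_{t\le T}\|\Delta_t\|_2$ satisfies $M^2\le1+\eta T+2TM/\sqrt n\le2+2M$. Hence

$$\|\bar x-x^*\|_2\le M\le3.\tag{9}$$

### A.2 Proof of Theorem 4.1

Replace one example by an independent copy, and run both processes with the same weights or Brownian motions. Let $\Delta_t$ be their difference and $g_i$ the difference of their $i$-th gradients, so that $|g_i|\le2$. Put $\gamma=(\eta-2/\beta)_+$.

For an unchanged example, co-coercivity gives $\langle\Delta,g_i\rangle\ge|g_i|^2/\beta$. Its term in (7) is therefore at most $4\gamma$. The term of the replaced example is at most $4|\Delta|+4\eta$. Thus $M=\sup_{t\le T}\|\Delta_t\|_2$ satisfies
$$M^2\le4\gamma T+4\eta T/n+4MT/n.$$
It follows that
$$M\le2\sqrt{\gamma T}+2\sqrt{\eta T/n}+4T/n\le2\sqrt{\gamma T}+6/T.$$

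Let $\bar x^{(i)}$ be the output after $z_i$ is replaced. Then
$$\mathbb E[F(\bar x)-\mathcal L(\bar x)]=\operatorname{avg}_i\mathbb E[\ell(\bar x^{(i)};z_i)-\ell(\bar x;z_i)]\le2\sqrt{\gamma T}+6/T.$$
Adding (8) and using $\mathbb E\mathcal L(x^*)=F(x^*)$ proves the upper bound.

For the lower bound, take $d=1$, $x_0=1$ and $\ell(x;z)=\phi(x)/(2T)$, with $\phi$ as in Section 5.2. There is no noise, and $x_t\ge1/2$ on $[0,T]$. The risk is at least $1/(16T)$. ∎

### A.3 Proof of Theorem 4.2

Let $J$ be the set of indices that appear among the $2lK$ draws. Put $\pi=1-|J|/n$ and $\mathcal E=F(\bar x)-F(x^*)$.

The draws and the examples in $J$ determine $\bar x$, and the other examples are independent of them. Using this for $i\notin J$ and convexity for $i\in J$, we get
$$\mathbb E[\mathcal L(\bar x)-\mathcal L(x^*)]\ge\mathbb E[\pi\mathcal E]+\mathbb E\Big\langle\frac1n\sum_{i\in J}\nabla\mathcal L_i(x^*),\ \bar x-x^*\Big\rangle.$$
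The set $J$ is independent of the data, so the first vector in the inner product has $L^2$ norm at most $n^{-1/2}$. By (9), the last term is at least $-3/\sqrt n$.

The events $\{i\notin J\}$ are pairwise negatively correlated, so $\operatorname{Var}\pi\le1/n$. Also $\|\mathcal E\|_2\le3$ by (9). Hence $\mathbb E[\pi\mathcal E]\ge\mathbb E\pi\,\mathbb E\mathcal E-3/\sqrt n$. With (8), this gives
$$\mathbb E\pi\,\mathbb E\mathcal E\le\frac1T+\frac6{\sqrt n}\le\frac7T.$$
Finally, $\mathbb E\pi=(1-1/n)^{2lK}\ge16^{-lK/n}$. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 5.3

For a nonempty closed convex set $\mathcal C$, the function $H_\lambda(\operatorname{dist}(\cdot,\mathcal C))$ is a Moreau envelope of $\frac14\operatorname{dist}(\cdot,\mathcal C)$. It is therefore convex, $\frac14$-Lipschitz and $\lambda$-smooth. This covers the first three terms of (4), since $|YP|$ is the distance from $Y$ to a subspace.

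Now consider the reader. The vector $\xi$ is multilinear in $(\chi_q)\in[0,1]^m$ and has norm at most $1$ on that cube. It follows that
$$|\nabla\Gamma|,\ \|\nabla^2\Gamma\|_{\rm op}\le C\Big(\frac{\sqrt m}{\mu t_0}+\frac1{\mu\tau}\Big)^2\le Cn^{44}\le\frac\mu{8\varepsilon}.\tag{10}$$

The Hessian of $\Gamma$ vanishes unless $|Y|\le1/2$ and $|w|<1$. Its row and column for $v_q$ vanish unless $|v_q|\le\mu t_0$. On the coordinates where it can be nonzero, the bracket in $\ell_0$ has identity Hessian. So $\ell_0$ is convex and $2\mu$-smooth. Its Lipschitz constant is at most $\mu(2+\sqrt{m+2})\le1/4$.

Altogether, $\ell$ is convex and $1$-Lipschitz, with smoothness constant at most $(a+3\delta)/\eta\le b/\eta\le\beta$.

Put $x^*=(0,0,-\mathbf 1/m,0)$, so that $|x^*-x_0|^2=1/m+1/4\le1$. The convex function $\mathbb E_j\ell_0(\cdot;j)$ has zero gradient at $x^*$. The other three terms are nonnegative and vanish there. Hence $x^*$ minimizes $F$, and $F(x)-F(x^*)$ is at least the expected penalty. At least half of all labels lie outside $A$, so (3) gives the stated bound. ∎

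### B.2 Proof of Lemma 5.5

Outside the window, $\partial_w\mathcal L_i=\mu w$ for $|w|\le1$ and every $i$. A late state therefore stays late, and $\Gamma$ never acts again.

We compute the gradients at an aligned state. For $y\neq0$, write $\theta=y/|y|$.

- **Penalty.** Its gradient is zero on every training example, by (3).
- **Amplifier.** Its gradient in $Y$ is $u_A(\eta^{-1}a_iP_iy)^\top$, where $a_i=\min\{a,\ \eta/(4|P_iy|)\}$.
- **Converter.** The cone $\mathcal K$ is a product of copies of $\{(s,y):|y|\le\kappa s\}$, and $u_A$ is a nonnegative unit vector. Projection onto $\mathcal K$ therefore acts on $(s,y)$ as projection onto one copy. The distance is $\Lambda=(|y|-\kappa s)_+/\sqrt{1+\kappa^2}$. In the coordinates $(s,y)$, the gradient is
$$\min\Big\{\frac{\delta\Lambda}{r\eta},\frac14\Big\}\frac{(-\kappa,\theta)}{\sqrt{1+\kappa^2}}.$$

After adding the term $\mu\phi(|Y|)$, the gradient of $\mathcal L_i$ in $(p,Y)$ is still tangent to the aligned subspace. Its coordinates are

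$$\partial_s\mathcal L_i=-g,\qquad\nabla_y\mathcal L_i=\eta^{-1}(a_iP_i+\nu I)y.\tag{11}$$

Here $g\ge0$ and $0\le\nu\le\delta/r+\eta\mu\le2\delta/r$. Both depend on the state, and neither depends on $i$.

Thus $s$ has no noise and moves with speed $g\ge0$. A discrete process stays aligned by induction. For the SDE, solve the reduced equation for $(s,y)$, with $s_+$ in place of $s$ in its coefficients. The solution keeps $s\ge0$ and lifts to a solution of (2). Pathwise uniqueness then shows that the SDE stays aligned.

If $|y|>\rho/2$ and $s\le R$, then $\Lambda\ge\rho/8$. In that case
$$g\ge\frac\kappa2\cdot\frac{\delta\rho}{8r\eta}=\frac{\kappa\delta}{320\sqrt r}=\frac RT.\qquad∎$$

### B.3 Proof of Lemma 5.4

**Regularity.** For a fixed unit vector $\theta$, the variable $|P\theta|^2$ has law $\mathrm{Beta}(r/2,(r^2-r)/2)$. So $r|P\theta|^2$ has mean $1$ and variance at most $2/r$.

The function $(r|P\theta|^2-1)^2$ is a polynomial in $\theta$. The number and size of its coefficients are bounded in terms of $r$. Hoeffding's inequality for these coefficients shows that (6) fails with probability exponentially small in $n$. Also $\Pr(|A|=1)=m^{1-n}$. This proves the first claim.

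Fix a regular sample, and let $f_q$ be the fraction of examples with label $q$. For $q\in A$ we have $f_q(1-f_q)\ge1/(2n)$. For $q\notin A$, every $\partial_{v_q}\mathcal L_i$ vanishes at $v_q=0$, so $v_q$ stays at $0$. Until the clock reaches the window, $(p,Y)=0$.

**Discrete processes.** Since $h\ge\eta n^{-2}$, each step of the clock near $w_1$ is longer than the window. Iterate $N$ is thus the first one in the window, and it has $w=w_1$.

Suppose that $|v_q|\ge\mu t_0$ for all $q\in A$ at this iterate. By (5), the next iterate has
$$p=0,\qquad Y=h\varepsilon u_Ae_1^\top,\qquad w=(1-h\mu)w_1.$$
It is aligned and late, with $|y|=h\varepsilon\ge n^{-73}$. Its time is $t_1=(N+1)h$, which is at most $T/16$ by the assumptions on $K$ and $l$. It remains to check the supposition.

*NGD.* After one step, $v_q$ is Gaussian with variance at least $\eta^2\mu^2/(2n)$. So $\Pr(|v_q|<\mu t_0)\le\sqrt{2n}\,n^{-6}$, and a union bound suffices.

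*SVAG.* With probability at least $1-n^{-3}$, the first $2N$ draws contain every index. The total weight given to a label $q\in A$ is then $\frac12(M+M'\sqrt{2l-1})$, for integers with $1\le M\le2N$ and $|M'|\le M$.

Since $l$ is even, $2l-1\equiv3\pmod4$ is not a square. Hence $|M^2-(2l-1)M'^2|\ge1$. Dividing by the conjugate factor shows that the total weight has absolute value at least $1/(12Nn)\ge n^{-3}$.

The term $\phi(v_q)$ only shrinks $v_q$, so $|v_q|\le h\mu N\sqrt{2l}\le h\mu n^3$ during these steps. Its total contribution to $v_q$ is at most $Nh\mu\cdot h\mu n^3\le h\mu n^{-4}$. At iterate $N$ we therefore have $|v_q|\ge h\mu n^{-3}/2\ge\mu t_0$.

**The SDE.** We treat the clock, the record and the seed in turn.

*The clock.* It has no noise and enters the window at time $t_0$. By (10), it decreases with speed between $\mu/8$ and $\mu$ while $w\in[1/4,1/2]$. It is therefore late at $t_1=t_0+33\tau\le2t_0\le T/16$. It spends time at least $2\tau$ in $\{|w-w_1|\le\mu\tau\}$.

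*The record.* For $q\in A$, the noise in $v_q$ is $\varsigma_q\widetilde W^q_t$, where $\widetilde W^q$ is a standard Brownian motion and $\varsigma_q^2=\eta\mu^2f_q(1-f_q)$. The drift has absolute value at most $3\mu$. If $|v_q(t)|\le\mu t_0$ for some $t\in[t_0,t_1]$, then
$$|\widetilde W^q_t|\le7\mu t_0/\varsigma_q\le n^{-2}\sqrt{t_0}.$$
This requires one of two events:

- $|\widetilde W^q_{t_0}|\le2n^{-2}\sqrt{t_0}$, which has probability at most $2n^{-2}$;
- $\widetilde W^q$ moves by at least $n^{-2}\sqrt{t_0}$ during $[t_0,t_1]$, which has probability at most $33n^{-2}$ by Doob's inequality.

So with probability $1-O(1/n)$, condition (5) holds with $B=A$ throughout the window.

*The seed.* Consider the auxiliary SDE in which $\xi(v)$ is replaced by the constant $u_A$, driven by the same Brownian motions. By pathwise uniqueness, it coincides with the true SDE on the event just described. The clock estimates hold for it as well. It stays aligned by the argument of Appendix B.2, because $\nabla_Y\Gamma$ is now tangent to the aligned subspace.

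On $[t_0,t_1]$, the auxiliary process satisfies
$$y_t=\int_{t_0}^t\varepsilon\nabla_y\Gamma\,ds+E_t,\qquad|\nabla_y\Gamma|\le C.$$
By (11), the remainder $E_t$ has drift of norm at most $3|y|/\eta$ and quadratic variation rate at most $7|y|^2/\eta$.

Let $S=\|\sup_{[t_0,t_1]}|y_t|\|_2$, which is finite. Doob's inequality gives
$$\big\|\sup|E_t|\big\|_2\le C\sqrt{\tau/\eta}\,S=Cn^{-6}S.$$
Hence $S\le C\varepsilon\tau$. By Markov's inequality, with probability $1-O(1/n)$ we have both $\sup|y_t|\le1/4$ and $|E_{t_1}|\le\varepsilon\tau$.

On this event, $\nabla_y\Gamma=\chi((w-w_1)/(\mu\tau))\,e_1$. The integral up to $t_1$ then has norm at least $2\varepsilon\tau$, so $|y_{t_1}|\ge\varepsilon\tau\ge n^{-73}$. Intersecting with the event for the record completes the proof. ∎

### B.4 Proof of Lemma 5.6

**Step 1: growth dominates radial fluctuation.** Let $\theta=y/|y|$ and $Q_i=r|P_i\theta|^2$. For large $r$, condition (6) gives, at every unit vector,
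$$|\operatorname{avg}_iQ_i-1|\le\sqrt{3/r},\qquad\operatorname{avg}_iQ_i^2\le2,\qquad\operatorname{avg}_iQ_i\mathbf 1_{Q_i>4}\le2/r.$$
The last bound uses $Q\le\frac49(Q-1)^2$ for $Q\ge4$.

For a unit vector $\theta'$, Cauchy–Schwarz gives $\operatorname{avg}_ia_i\langle P_i\theta',P_i\theta\rangle\le2a/r$. Hence $|\operatorname{avg}_ia_iP_i\theta|\le5/r$. Define
$$G=\operatorname{avg}_i\frac{a_i(a_i-2)Q_i}r-2\nu-|\operatorname{avg}_ia_iP_i\theta|^2,\qquad V=\operatorname{Var}_i\Big(\frac{a_iQ_i}r\Big)\le\frac{13}{r^2}.$$
By (11), under the SDE the process $|y|^2$ has drift $|y|^2G/\eta$ and quadratic variation rate $4|y|^4V/\eta$. Both $G$ and $V$ are bounded, so $y$ never reaches $0$.

Suppose $|y|\le\rho$. If $Q_i\le4$, then $|P_iy|\le\eta/10$, so $a_i=a$ and $a_i(a_i-2)\ge8\delta$. For every $i$ we have $a_i(a_i-2)\ge-1$. Therefore, when $C_0$ is large,

$$rG\ge8\delta\big(1-\sqrt{3/r}-2/r\big)-\frac2r-4\delta-\frac{25}r\ge3\delta\qquad\text{for }|y|\le\rho.\tag{12}$$

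**Step 2: a truncated logarithm.** Let
$$\psi(\zeta)=\log\zeta+\tfrac12(1-\zeta)(3-\zeta)\ \text{ for }\zeta\le1,\qquad\psi(\zeta)=0\ \text{ for }\zeta\ge1.$$
This function is $C^2$ on $(0,\infty)$ and satisfies
$$\min\{\log\zeta,0\}\le\psi\le0,\qquad\zeta\psi'=(1-\zeta)_+^2,\qquad\psi''\ge-\zeta^{-2}.$$

Put $\zeta=|y|^2/\rho^2$. We claim that, for each of the three processes, the expected change of $\psi(\zeta)$ per unit time is at least

$$\eta^{-1}\big[(1-\zeta)_+^2G-C/r^2\big].\tag{13}$$

For the SDE, Itô's formula gives the drift $\eta^{-1}(\zeta\psi'G+2\zeta^2\psi''V)$, and (13) follows.

**Step 3: the discrete cases of (13).** Put $\alpha=h/\eta\le1$, and define
$$Z=\frac{y_{t+h}-y_t}{|y_t|}=-\alpha\Big(\sum_i\omega_ia_iP_i\theta+\nu\theta\Big),\qquad Z_1=\langle\theta,Z\rangle,\qquad U=2Z_1+|Z|^2.$$
One step multiplies $\zeta$ by $1+U$. Since $\psi-\log$ is convex,
$$\psi(\zeta(1+U))-\psi(\zeta)\ge(1-\zeta)_+^2U-\big(U-\log(1+U)\big).$$

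We have $\operatorname{Cov}Z=\alpha\operatorname{Cov}_i(a_iP_i\theta)$ and $|\mathbb EZ|\le6\alpha/r$. It follows that $\mathbb EU\ge\alpha G$ and $\mathbb EZ_1^2\le C\alpha/r^2$. It suffices to prove
$$\mathbb E[U-\log(1+U)]\le C\alpha/r^2.\tag{14}$$
We use the inequality $U-\log(1+U)\le U^2$, valid for $U\ge-1/2$.

*SVAG.* Each of the two coefficients in $\omega$ has absolute value at most $\sqrt l$. Hence
$$|Z|\le al^{-1/2}(|P_I\theta|+|P_{I'}\theta|)+\nu/l.$$
This gives $\mathbb E|Z|^4\le C\alpha/r^2$, and so $\mathbb EU^2\le C\alpha/r^2$. It also gives $|Z|\le6/\sqrt l\le1/4$, since $l\ge C_b\log n$. Thus $U\ge-1/2$ always, and (14) holds.

*NGD.* Here $\alpha=1$, and $Z$ is Gaussian with $\mathbb E|Z|^2\le C/r$. So $\mathbb E|Z|^4\le C/r^2$ and $\mathbb EU^2\le C/r^2$.

On the remaining event $U<-1/2$, we use $1+U\ge(1+Z_1)^2$. This gives $Z_1\in(-2,-1/4)$ and $U-\log(1+U)\le-2\log|1+Z_1|$. The Gaussian $Z_1$ has variance $V$ and mean at most $1/8$ in absolute value. If $V=0$, the event is null. Otherwise the density of $Z_1$ on that interval is at most $V^{-1/2}e^{-1/(128V)}\le CV$. The logarithm is integrable there, so the event contributes at most $C/r^2$. This proves (14).

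**Step 4: integration.** By (12), the quantity (13) is at least
$$\frac1\eta\Big[\frac\delta r\mathbf 1_{|y|\le\rho/2}-\frac C{r^2}\Big].$$
At time $t_1$ we have $\psi\ge-147\log n$, because $\rho^2\le n$. At time $T$ we have $\psi\le0$. Integrating over $[t_1,T]$, or summing in the discrete cases, gives
$$\mathbb ET_{\rm small}\le T\Big(\frac{147\,r\log n}{\delta K}+\frac C{\delta r}\Big).$$
Choose first $C_0$ and then $C_b$ so that each term in the parentheses is at most $1/32$. ∎

## C Proofs of the Remarks

**Remark 5.7.** Applying (6) row by row gives $\operatorname{avg}_i|EP_i|^2\le(2/r)|E|^2$ for every matrix $E$. The averaged amplifier is therefore $2a/(r\eta)$-smooth. So $\mathcal L$ has smoothness constant at most $(5/r+3\delta)/\eta\le1/\eta$.

On a regular sample the GD map is thus nonexpansive, and replacing one example moves the trajectory by at most $2T/n$. On any sample it moves by at most $2T$, and irregular samples have probability at most $1/n$. The expected generalization gap is at most $4T/n$. Inequality (8) also holds for GD, so its risk is at most $5/T$.

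Gradient flow is nonexpansive on every convex loss, so the same argument applies to it on all of $\mathcal P_\beta$. ∎

**Remark 5.8.** Consider the functions $\ell(x;\cdot)-\ell(x^*;\cdot)$ with $|x-x^*|\le\varrho$. By Dudley's entropy bound, their empirical means deviate uniformly from their expectations by at most $C\varrho\sqrt{d/n}$ in expectation. By (9), outputs outside this ball contribute at most $18/\varrho$ to the generalization gap. Taking $\varrho=(n/d)^{1/4}$ and adding (8) gives the first bound.

For the second bound, use $|g_i|\le\beta|\Delta|$ for the unchanged examples in Appendix A.2. The integrand in (7) is then at most
$$\frac{1+\eta^2\beta^2}\eta\,\mathbb E|\Delta|^2+\frac{8\eta}n.$$
Grönwall's inequality and $\eta T\le1$ give $M^2\le(8/n)e^{(1+\eta^2\beta^2)K}$. The generalization gap is at most $M$, and adding (8) completes the proof. ∎
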